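# In-Context Scaling Laws of Softmax Attention: The Learning Time of Every Rare Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng and Liang showed that a softmax attention layer trained by gradient descent acquires in-context prediction in stages, first for one dominant feature and then for a group of comparably rare ones. We determine the learning times in their model, up to constant factors, for **every** distribution of feature frequencies. The result holds at the optimal prompt length, for both squared loss and cross-entropy.

The learning time of a feature is not a function of its own frequency. It is an explicit integral built from geometric means of all the frequencies, and features with unrelated labels can shorten it by polynomial factors. This interaction produces a new scaling exponent. Under a Zipf law with exponent $\alpha>1$, a feature of frequency $p$ is learned abruptly after $\Theta(p^{-(\alpha+3)/(\alpha+1)})$ steps, and the loss after $t$ steps with prompts of length $N$ is
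$$\Theta\Big(t^{-\frac{\alpha^2-1}{\alpha(\alpha+3)}}+N^{-\frac{\alpha-1}{\alpha}}\Big).$$
We also find the fastest learning time that any distribution allows. The proof follows the decay of the softmax normalizer through an unbounded number of scales.

## 1 Introduction

A transformer learns in context when it infers a task from the examples in its prompt [2]. The emergence of this ability depends strongly on the training distribution, and in particular on its skew [3]. Huang, Cheng and Liang [1] gave the first convergence analysis for softmax attention in this setting. They treated $K$ features of comparable frequency, optionally with one dominant feature, and proved upper bounds on the learning times. They also observed that a query carrying a rare feature begins by suppressing its attention to the dominant one.

Natural data has frequencies at every scale. A common explanation of scaling laws for such data is that each skill is learned at a time set by its own frequency, so that the loss at time $t$ is the total frequency of the skills not yet learned [4, 5, 6]. In attention, however, all features compete through one normalizer. The suppression seen in [1] does not affect the order of the learning time there, but with many frequency scales its effects can accumulate. This leads to our question:

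<p align="center"><i>How does the <b>whole</b> frequency distribution determine when softmax attention learns each feature in context?</i></p>

**Our Contributions.**

- We give matching upper and lower bounds on the learning time of every feature after the most frequent one, for every distribution (Theorem 3.1). The constants depend only on the loss.
- We derive a joint scaling law in training time and prompt length for Zipf data (Theorem 3.2). Its time exponent is $\frac{\alpha^2-1}{\alpha(\alpha+3)}$. Linear bigram models have exponent $\frac{\alpha-1}{\alpha}$ [7], and treating the attention normalizer as constant would give $\frac{\alpha-1}{2\alpha}$.
- We determine how much other features can help (Theorem 3.3). A feature of frequency $p$ never needs more than order $p^{-2}$ steps. With $K$ features the best possible order is $p^{-1-1/H_{K-1}}$, where $H_n=1+\frac12+\dots+\frac1n$. With arbitrarily many features it is $p^{-1}\exp\big((2+o(1))\sqrt{\log(1/p)}\big)$.

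**Notations.** We write $[K]=\{1,\dots,K\}$, $e_k$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Unnumbered positive constants $c,C$ may change from line to line. They depend only on the constants in Definition 2.1 and, for Zipf data, on $\alpha$.

## 2 Problem Setup

We use the model of [1], with arbitrary frequencies and a wider class of losses.

### 2.1 In-Context Learning Framework

**Data Distribution.** The features $v_1,\dots,v_K\in\mathbb R^d$ are orthonormal, with $K\ge2$. Their probabilities are $p_1\ge\dots\ge p_K>0$. The inputs $x_1,\dots,x_N,x_{\rm query}$ are independent draws from this distribution.

**Task Distribution.** Each prompt has a fresh task $f$, independent of the inputs. The model sees the pairs $(x_i,f(x_i))$ and must predict $f(x_{\rm query})$. A prediction $\hat y$ of a label $y$ costs $\psi(\hat y,y)$. We have two examples in mind.

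- *Regression*, as in [1]. Here $f(x)=\langle\omega,x\rangle$, where $\omega$ has mean zero and identity covariance, and $\psi(\hat y,y)=\frac12(\hat y-y)^2$.
- *Recall.* Each feature receives an independent uniform class $j\in[n_{\rm cl}]$, encoded as $y=e_j-\mathbf 1/n_{\rm cl}$. The loss is $\psi(\hat y,y)=-\log\operatorname{softmax}(\nu\hat y)_j$, with $n_{\rm cl}\ge2$ and $\nu>0$ fixed.

### 2.2 One-Layer Transformer Architecture

The trainable parameter is a key–query matrix $Q\in\mathbb R^{d\times d}$, and the value map is fixed. The prediction is
$$\hat y=\sum_{i=1}^N\frac{\exp(x_i^\top Qx_{\rm query})}{\sum_{j=1}^N\exp(x_j^\top Qx_{\rm query})}\,f(x_i)=\sum_{m=1}^K a_mf(v_m),$$
where the *attention score* $a_m$ is the total attention on tokens equal to $v_m$.

### 2.3 Training Settings

**Loss Function.** For the query $v_k$, define on $\{a\ge0:\sum_m a_m\le1\}$
$$\phi(a)=\mathbb E_f\Big[\psi\Big(\sum_m a_mf(v_m),f(v_k)\Big)-\psi\big(f(v_k),f(v_k)\big)\Big].$$
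The prediction error for feature $k$ is $\mathcal L_k=\mathbb E[\phi(a)\mid x_{\rm query}=v_k]$. The population loss is $L=\sum_kp_k\mathcal L_k$. The uninformed prediction $\hat y=0$ has error $\phi_0=\phi(0)$.

**Definition 2.1.** The loss is *admissible* if the following hold for each $k$.

- (L1) $\phi$ is $C^2$, symmetric in the coordinates $m\ne k$, and $0\preceq\nabla^2\phi\preceq CI$.
- (L2) $\phi(e_k)=0$ and $\phi(a)\ge c(1-a_k)^2$.
- (L3) $ca_m\le\partial_m\phi(a)\le Ca_m$ for $m\ne k$, and $-C\le\partial_k\phi(a)\le0$.

Both examples are admissible, with constants independent of $K$ (Lemma A.1). We assume admissibility throughout.

**Training Algorithm.** We run gradient descent (GD): $Q^{(0)}=0$ and $Q^{(t+1)}=Q^{(t)}-\eta\nabla L(Q^{(t)})$. The *learning time* of feature $k$ is
$$T_k(\epsilon)=\min\{t:\mathcal L_k(Q^{(t)})\le\epsilon\}.$$

## 3 Main Results

### 3.1 In-Context Learning with Arbitrary Frequencies

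**Definition 3.1 (Flattening Profile).** Let $R_h=\sum_{m>h}p_m$ and $G_h=(p_1\cdots p_h)^{1/h}$. For $1\le h<K$, put
$$U_h=hG_h+R_h,\qquad V_h=hp_{h+1}+R_h=\sum_m\min(p_m,p_{h+1}),\qquad S_h=\frac{h^2}{V_h}.$$
With $S_0=0$, let $\mathcal U(s)=U_h$ for $S_{h-1}<s\le S_h$, and $\mathcal U(s)=0$ for $s>S_{K-1}$. Define
$$\tau_k=\int_0^{1/p_k}\mathcal U(s)\,ds.$$

By the AM–GM inequality, $U_h$ is nonincreasing. Also $V_h\le U_h\le U_1=1$, and $S_h$ is increasing with $S_h\ge h^2$. Hence $\mathcal U$ is nonincreasing, and
$$1\le\tau_k\le 1/p_k,\qquad \tau_k\ge U_h\min(S_h,1/p_k)\quad\text{for all }1\le h<K.\tag{1}$$

**Theorem 3.1 (Learning Times).** *There are constants $\eta_0,\epsilon_0,C_0>0$ with the following property. Take any $K$ and any frequencies, and let $0<\eta\le\eta_0$, $0<\epsilon\le\epsilon_0$ and $N\ge C_0\log(1/\epsilon)/p_k$.*

1. *For $k\ge2$,*
$$T_k(\epsilon)\asymp\frac{1}{\eta p_k}\Big(\tau_k+\frac1\epsilon\Big).$$
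*The upper bound also holds for $k=1$.*
2. *The drop in error is short: $T_k(\epsilon)-T_k(\phi_0-\epsilon)\lesssim 1/(\eta p_k\epsilon)$.*
3. *Attention concentrates: $\mathbb E[(1-a_k)^2\mid x_{\rm query}=v_k]\lesssim\epsilon$ for all $t\ge T_k(\epsilon)$.*

The prompt length is of optimal order for $k\ge2$ and small $\epsilon$. Indeed, $a_k=0$ when $v_k$ is absent from the prompt, so for every $Q$,
$$\mathcal L_k\ge c(1-p_k)^N\ge ce^{-2Np_k}.\tag{2}$$

When $\tau_k\gg1/\epsilon$, parts 1 and 2 show that learning is abrupt. The error stays above $\phi_0-\epsilon$ for all but a vanishing fraction of the learning time.

For the features of frequency $\Theta(1/K)$ in either setting of [1], taking $h=\lfloor K/2\rfloor$ in (1) gives $\tau_k\asymp K$. Thus $T_k(\epsilon)\asymp K^2/\eta+K/(\eta\epsilon)$. For $\eta\le\eta_0$, this removes the logarithms from the bounds of [1] and proves that the result is tight.

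### 3.2 In-Context Learning under Zipf's Law

**Theorem 3.2 (Scaling Law).** *Let $p_m\propto m^{-\alpha}$ for $m\in[K]$, and let $\eta\le\eta_0$.*

1. *For $k\ge2$ and $N\ge C/p_k$,*
$$\eta\,T_k(\epsilon_0)\asymp\begin{cases}p_k^{-2},&0\le\alpha\le1,\\[2pt] p_k^{-(\alpha+3)/(\alpha+1)},&\alpha>1.\end{cases}$$
2. *If $\alpha>1$, then for all $N\ge1$, $K\ge CN^{1/\alpha}$ and $t\ge1/\eta$,*
$$L(Q^{(t)})\asymp(\eta t)^{-\frac{\alpha^2-1}{\alpha(\alpha+3)}}+N^{-\frac{\alpha-1}{\alpha}}.$$

The interaction between features starts to change the exponent exactly at $\alpha=1$. At $\alpha=2$, the time term decays as $t^{-3/10}$, against $t^{-1/2}$ for the linear bigram model and $t^{-1/4}$ for a constant normalizer. The two terms balance at $N\asymp(\eta t)^{(\alpha+1)/(\alpha+3)}$, and longer prompts gain only a constant factor.

### 3.3 In-Context Learning with the Most Helpful Frequencies

**Theorem 3.3 (Fastest Possible Learning).**

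1. *Every distribution on $K$ features satisfies $\tau_k\ge K^{-1}p_k^{-1/H_{K-1}}$. For every $p\in(0,1/K]$, some distribution has $p_K=p$ and $\tau_K\le K^3p^{-1/H_{K-1}}$.*
2. *As $p_k\to0$, uniformly over $K$ and over distributions,*
$$\tau_k\ge\exp\Big((2-o(1))\sqrt{\log(1/p_k)}\Big).$$
*The constant $2$ is attained along a sequence of distributions.*

For example, at fixed $\eta$ and $\epsilon$, with frequencies proportional to $(1,p,p)$, the last feature takes order $p^{-2}$ steps. With frequencies proportional to $(1,p^{2/3},p)$, it takes order $p^{-5/3}$ steps. Making a distractor more common speeds up learning, although its label may be independent of the target's.

## 4 Overview of Training Phases

This section gives the intuition; the proofs are in the appendices. Fix the query $v_k$. Let $b_m=v_m^\top Qv_k$ be the logit of feature $m$, let $w_m=p_me^{b_m}$ be its *mass*, and let $Z=\sum_mw_m$ be the normalizer.

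### 4.1 Phase I: Flattening of Off-Target Features

While the target receives little attention, the other labels act as noise. GD reduces this noise by averaging over more features, so heavy masses fall and light masses rise. The sum of the logits is conserved. If the top $h$ masses become equal while the others stay put, they therefore meet at their *geometric* mean, and $Z$ falls to $U_h$.

Meanwhile $1/w_k$ decreases by about $\eta p_k/Z$ per step. This suggests the clock
$$s^{(t)}=\sum_{t'<t}\frac{\eta p_k}{Z^{(t')}}.\tag{3}$$
The target takes over when the clock reaches order $1/p_k$.

While $h$ features share the attention, every much lighter off-target feature loses reciprocal mass at rate about $1/h$ per unit of clock. The next feature joins them at $s\approx h/p_{h+1}$. Alternatively, the lighter logits gain a total of $h$ at $s\approx h^2/R_h$, which pushes the leading masses down. The earlier of these two times is about $S_h$. So $Z$ should behave like $\mathcal U(s)$, and $\eta p_kt\approx\int Z\,ds$ should behave like $\tau_k$.

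We prove this for the integrals, without claiming it pointwise. The main difficulty is that a constant factor lost at each scale would change the exponent. We avoid such losses by combining conservation of the logit sum with monotonicity of the loss (Lemma B.2).

### 4.2 Phase II: Growth of Target Feature

This phase starts when the target's attention is comparable to that of a typical attended feature. From then on the odds in its favor increase monotonically, and they reach a large constant within $O(\tau_k/(\eta p_k))$ steps.

### 4.3 Phase III: Convergence

While $\epsilon<\mathcal L_k<\phi_0$, the derivative of $\mathcal L_k$ in $b_k$ has size at least of order $\mathcal L_k(\phi_0-\mathcal L_k)$. This gives both the short drop and the $1/\epsilon$ term.

## 5 Additional Related Work

**Training Dynamics of In-Context Learning.** The closest work is [1], from which we take the model and the reduction to logits. Li, Duan and Liang [8] study nonlinear tasks with frequencies $\Theta(1/K)$. Chen et al. [9] analyze multi-head softmax attention on Gaussian data. Zucchet et al. [10] estimate plateau lengths for position-based attention by linearizing the dynamics. They find that repeated data speeds up learning through shared parameters. In our model, different queries use disjoint parameters, and the speed-up passes through the normalizer.

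**Scaling Laws.** Summing learning events over a power-law tail is an idea from [4, 5, 6], and our $N$-term is the missing-mass rate of [4]. Bordelon, Letey and Pehlevan [11] derive in-context scaling laws for linear attention. Liu, Kangaslahti and Gore [12] attribute a one-third law to the sharpening of attention, which is a different mechanism. Kunstner and Bach [7] solve bigram models under squared loss. Benhaim, Bach and Kunstner [13] treat cross-entropy bigrams at $\alpha=1$, where they show that the normalizer can be replaced by a constant. For $\alpha>1$, our normalizer decays polynomially, and that decay sets the exponent.

**Techniques.** Conservation of the logit sum is a standard consequence of translation symmetry [14]. The inequality in Phase III is of the non-uniform Łojasiewicz type used for softmax policies in [15].

## 6 Conclusions

In the model of [1], one function of the frequency distribution gives the learning times up to constants. It shows that softmax competition alone can change a scaling exponent, and that the new exponent is shared by regression and cross-entropy recall. Like [1], we assume orthonormal features, a fixed value map and population gradients. Whether the exponent persists with correlated features or stochastic gradients remains open.

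---

# Appendices

## A Preliminaries

In Appendices A–C, we fix $k$ and put
$$\gamma=\eta p_k,\qquad\rho=\frac1{Np_k}.$$
We choose $\eta_0$ and $C_0$ after all other constants. Hence $\gamma$ and $\rho$ may be assumed smaller than any constant that arises. A superscript $+$ denotes the next iterate.

### A.1 Properties of the Loss Function

**Lemma A.1.** *Regression and recall are admissible.*

*Proof.* For regression, $\phi(a)=\frac12\|a-e_k\|^2$, and (L1)–(L3) are immediate.

For recall, the prediction lies in the convex hull of the labels, which contains $0$. There the Hessian of $\psi(\cdot,y)$ lies between $cI$ and $CI$ on the sum-zero subspace. Since $\mathbb E\|\sum_m\xi_mf(v_m)\|^2\asymp\|\xi\|^2$, we get $cI\preceq\nabla^2\phi\preceq CI$. Symmetry is clear, so (L1) holds.

For $m\ne k$, the derivative $\partial_m\phi$ vanishes when $a_m=0$, because $f(v_m)$ is centered and independent of the other labels. Thus $\partial_m\phi\asymp a_m$. If $j$ is the class of $v_k$, then $\partial_k\phi=\nu\,\mathbb E[\operatorname{softmax}(\nu\hat y)_j-1]\in[-\nu,0]$. This proves (L3). Finally, strong convexity gives $\phi(a)\ge\partial_k\phi(e_k)(a_k-1)+c\|a-e_k\|^2$, which implies (L2). ∎

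Every admissible loss satisfies $\|\nabla\phi\|\lesssim1$, $0\le\phi\lesssim1$ and $\phi_0\asymp1$.

### A.2 Gradient Computations

Along with $b_m$, $w_m$ and $Z$ from Section 4, we use
$$u_m=\frac1{w_m},\qquad q=\frac wZ,\qquad \sigma=\|q\|^2+q_k,\qquad\lambda=Z\sigma.$$
Here $q$ is the attention on an infinite prompt, and $1/K\le\sigma\le2$. In Phase I, $1/\sigma$ measures the number of attended features and $\lambda$ their typical mass.

If $v_m$ occurs $n_m$ times in the prompt, put $\hat w_m=n_me^{b_m}/N$ and $\hat Z=\sum_m\hat w_m$. Then $a=\hat w/\hat Z$. Write $\ell(b)=\mathcal L_k=\mathbb E\phi(a)$. The matrices $v_mv_k^\top$ are orthonormal, so GD on $Q$ gives
$$b^{(0)}=0,\qquad b^+=b+\gamma g,\qquad g=-\nabla\ell=\mathbb EF(a),\qquad F_m(a)=a_m\big(\langle a,\nabla\phi(a)\rangle-\partial_m\phi(a)\big).$$

**Lemma A.2.** *For probability vectors $a,a'$ and $m\ne k$:*

- (a) $\sum_jF_j(a)=0$ *and* $\|F(a)\|_1\lesssim\phi(a)$.
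- (b) $a_k\phi(a)\le F_k(a)\lesssim a_k$.
- (c) $a_m(c\|a\|^2-Ca_m-Ca_k)\le F_m(a)\le Ca_m\sum_{j\ne k,m}a_j^2$.
- (d) $\sum_{j\ne k}a_jF_j(a)\le0$.
- (e) $|F_m(a)-F_m(a')|\lesssim(\|a\|+\|a'\|)\|a-a'\|$.
- (f) $c\|a\|^2-Ca_k\le\phi(a)-\phi_0\le C\|a\|^2$.

*Proof.* Write $\partial_j=\partial_j\phi(a)$.

(a) The sum vanishes by definition. By (L3) and (L1), $|F_m|\lesssim a_m(1-a_k+|\partial_k\phi(e_k)|)$. Sum over $m\ne k$. Then use (L2) and the convexity bound $\phi(a)\ge|\partial_k\phi(e_k)|(1-a_k)$.

(b) We have $F_k=a_k\langle\nabla\phi(a),a-e_k\rangle$. Use convexity and $\|\nabla\phi\|\lesssim1$.

(c) Apply (L3) to $F_m=a_m\big(\sum_{j\ne k,m}a_j\partial_j+a_k\partial_k-(1-a_m)\partial_m\big)$.

(d) Symmetry and convexity give $(a_i-a_j)(\partial_i-\partial_j)\ge0$ for $i,j\ne k$. Multiply by $a_ia_j$ and sum. With all sums over $j\ne k$, this gives
$$\sum a_j^2\partial_j\ge\Big(\sum a_j\Big)\Big(\sum a_j^2\partial_j\Big)\ge\Big(\sum a_j^2\Big)\Big(\sum a_j\partial_j\Big)\ge\Big(\sum a_j^2\Big)\langle a,\nabla\phi(a)\rangle.$$

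(e) The function $\langle a,\nabla\phi(a)\rangle-\partial_m\phi(a)$ is $O(\|a\|)$ and $O(1)$-Lipschitz.

(f) Integrating (L3) gives $\phi(a)-\phi(a_ke_k)\asymp\sum_{j\ne k}a_j^2$ and $-Ca_k\le\phi(a_ke_k)-\phi_0\le0$. ∎

Let $\mathbb E_m$ denote expectation given $x_1=v_m$. Exchangeability of the tokens gives, for any function $\Phi$,
$$\mathbb E[a_m\Phi(a)]=w_m\,\mathbb E_m[\Phi(a)/\hat Z].\tag{4}$$
Let $Y$ be the contribution of tokens $2,\dots,N$ to $\hat Z$.

**Lemma A.3.** *Along GD, $\sum_mb_m=0$ and $b_k$ is nondecreasing. Each mass changes by a factor of at most $2$ per step. Moreover,*
$$\ell e^{-C\gamma\ell}\le\ell^+\le\ell-\tfrac\gamma2g_k^2,\tag{5}$$
$$e^{b_m}/N\lesssim\rho\,(w_m+w_k)\quad\text{for all }m.\tag{6}$$

*Proof.* The first three claims follow from Lemma A.2(a,b) for small $\gamma$.

Along any unit direction in $b$, the first two derivatives of $a$ have bounded $\ell_1$ norm. Thus $\nabla\ell$ is $O(1)$-Lipschitz, which gives the upper bound in (5). The lower bound holds because $\|\nabla\ell\|_1\lesssim\ell$ everywhere.

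For (6), we show that $b_m\le b_k$ at all times whenever $p_m\le\kappa p_k$, for a small constant $\kappa$. If $b_m<b_k-1$, one step cannot close the gap. Suppose that $b_k-1\le b_m\le b_k$, and let $Y_0$ be the part of $Y$ coming from features other than $v_k$. By (4), Lemma A.2(b,c) and (L2),
$$g_m\le Cw_m\,\mathbb E\frac{Y_0^2}{(Y+e^{b_m}/N)^3},\qquad g_k\ge cw_k\,\mathbb E\frac{Y_0^2}{(Y+e^{b_k}/N)^3}.$$
Hence $g_m\le(Ce^3\kappa/c)\,g_k\le g_k$, and the inequality $b_m\le b_k$ persists.

For these features, $e^{b_m}/N\le\rho w_k$. For all others, $e^{b_m}/N=w_m/(Np_m)\le\rho w_m/\kappa$. ∎

### A.3 Probabilistic Lemmas for the Prompt

Many features may be absent from a typical prompt, so their counts need not concentrate. Inequality (6) replaces that concentration.

**Lemma A.4.** *At every iteration:*

- (a) $\mathbb P(Y<Z/4)\le e^{-c/(\rho\sigma)}$.
- (b) $|\ell-\phi(q)|\lesssim\sqrt\rho$, $\ \|g\|_\infty\lesssim\sigma$, *and* $|g_m-F_m(q)|\lesssim\sqrt\rho\,\sigma$ *for* $m\ne k$.
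- (c) $c\sigma-Cq_k\le\ell-\phi_0\le C\sigma$.
- (d) $g_k\ge\frac14q_k(\ell-Ce^{-c/\rho})$.

*Proof.* The $N$ independent summands of $\hat Z$ have total second moment
$$\zeta=\sum_mw_me^{b_m}/N\lesssim\rho\sigma Z^2,\tag{7}$$
by (6). Both $\mathbb E\|\hat w-w\|^2$ and $\operatorname{Var}\hat Z$ are at most $\zeta$.

The summands are nonnegative, so $e^{-x}\le1-x+x^2/2$ gives the lower-tail bound $\mathbb P(Y\le\mathbb EY-y)\le e^{-y^2/(2\zeta)}$. Since $\mathbb EY\ge Z/2$, part (a) follows.

By Chebyshev's inequality, $\mathbb P(\hat Z<Z/2)\lesssim\rho\sigma$. Outside this event, $\|a-q\|\le2(\|\hat w-w\|+|\hat Z-Z|)/Z$ and $a_k\le2\hat w_k/Z$. Therefore
$$\mathbb E\|a-q\|^2\lesssim\rho\sigma,\qquad\mathbb Ea_k\le2q_k+C\rho\sigma,\qquad\tfrac12\|q\|^2-C\rho\sigma\le\mathbb E\|a\|^2\lesssim\sigma.$$
Part (b) follows from these bounds, Lemma A.2(b,c,e) and Cauchy–Schwarz. Part (c) follows from Lemma A.2(f).

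By (6), each summand of $\hat Z$ is at most $C\rho Z$. Chernoff bounds then give $\hat w_k\ge w_k/2$ and $\hat Z\le2Z$ with probability at least $1-2e^{-c/\rho}$. On this event $a_k\ge q_k/4$. Since $g_k\ge\mathbb E[a_k\phi(a)]$, we obtain (d). ∎

We record two consequences. By (b) and (L2), we can fix $\epsilon_0\le\min(\phi_0/2,1/e)$ so that
$$q_k\le1/2\quad\Longrightarrow\quad\ell\ge2\epsilon_0.\tag{8}$$
By (c) and the monotonicity of $\ell$, there is $C_*\ge1$ such that
$$\sigma^{(t)}\le C_*\big(\sigma^{(t')}+q_k^{(t)}\big)\quad\text{for all }t'\le t.\tag{9}$$

## B Analysis for Arbitrary Frequencies: Upper Bound

### B.1 Roadmap of the Proof

For a small constant $\delta$, Phase I consists of the iterations before
$$t_*=\min\{t:q_k^{(t)}>\delta\sigma^{(t)}\}.$$
We first bound the updates of the reciprocal masses under an induction hypothesis, and then verify the hypothesis. Next we compare $Z$ with $\mathcal U$, which bounds $t_*$. Phases II and III complete the proof.

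### B.2 Phase I: Flattening of Off-Target Features

We require $\delta\le1/(4C_*)$. Then $q_k\le1/2$ in Phase I, and (9) gives
$$\sigma^{(t)}\le2C_*\sigma^{(t')}\quad\text{for }t'\le t<t_*.\tag{10}$$

#### B.2.1 Controlling Gradient Updates in Phase I

**Lemma B.1.** *There are constants $\delta_0,c_1,C_1>0$, with $c_1\le C_1$, such that the following holds for every $\Lambda$ once $\rho$ is small enough in terms of $\Lambda$. If $q_k\le\delta_0\sigma$ and $\min_me^{b_m}\ge\lambda/\Lambda$, then*
$$u_m^+-u_m\le-\frac\gamma Z(c_1\sigma-C_1q_m)\quad\text{for all }m,\tag{11}$$
$$u_m^+-u_m\ge-\frac\gamma ZC_1\sigma\quad\text{for }m\ne k,\tag{12}$$
$$-\frac\gamma ZC_1\le u_k^+-u_k\le-\frac\gamma Zc_1.\tag{13}$$

*Proof.* By (4), $\mathbb E[a_m\Phi]=q_m\mathbb E_m[\Phi Z/\hat Z]$. We apply this to $\Phi=1$, $\Phi=a_m+a_k$ and $\Phi=\|a\|^2$.

Always $\hat Z\ge\min_je^{b_j}\ge Z\sigma/\Lambda$. So by Lemma A.4(a), the event $Y<Z/4$ contributes at most
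$$C(\Lambda/\sigma)e^{-c/(\rho\sigma)}\lesssim\Lambda\rho^2\sigma$$
to $\mathbb E_m[\Phi Z/\hat Z]$. On its complement, $a\le4\hat w/Z$ and $Z/\hat Z\le4$. Using (6) and (7), and taking $\Lambda\rho^2\le1$, we get
$$\mathbb Ea_k\lesssim q_k,\qquad\mathbb E[a_m\|a\|^2]\lesssim q_m\sigma,\qquad\mathbb E[a_m(a_m+a_k)]\lesssim q_m(q_m+q_k+\Lambda\rho^2\sigma).$$

For a lower bound, take $\delta_0\le1/4$. Then $\sigma\le2\|q\|^2$, so $\zeta\lesssim\rho\|w\|^2$. Condition on $x_1=v_m$. Chebyshev's inequality for tokens $2,\dots,N$ gives $\|\hat w\|\ge\|w\|/4$ with probability at least $3/4$. Since $\mathbb E_m\hat Z\le2Z$, we also have $\hat Z\le8Z$ with probability at least $3/4$. Hence $\mathbb E[a_m\|a\|^2]\gtrsim q_m\sigma$.

For small $\delta_0$ and $\Lambda\rho^2$, Lemma A.2(c) now gives
$$q_m(c\sigma-Cq_m)\le g_m\le Cq_m\sigma\quad\text{for }m\ne k.$$
Lemma A.2(b), Lemma A.4(d) and (8) give $g_k\asymp q_k$. None of these constants depends on $\Lambda$.

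Finally, $u_m^+=u_me^{-\gamma g_m}$ and $u_mq_m=1/Z$. Apply $e^{-x}\ge1-x$ and, for $x,y\in[0,1]$, $e^{-x+y}\le1-x/2+2y$. For $m=k$, (11) follows from (13) and $\sigma\le2$ after halving $c_1$. ∎

#### B.2.2 The Induction Hypothesis

We divide Phase I into epochs. Set $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $\lambda<\lambda^{(t_j)}/2$. For $t_j\le t<t_{j+1}$, define
$$\mu^{(t)}=c_2\lambda^{(t_j)},\qquad c_2=\frac{c_1}{8C_1}.$$
Then $\mu$ is nonincreasing, $\mu\le1$ and $\mu\le2c_2\lambda$. Fix
$$B_0=\frac{8C_*}{c_2},\qquad\Lambda=\frac{4C_*e^{B_0}}{c_2},\qquad\delta=\min\Big(\delta_0,\frac1{4C_*},\frac1{2\Lambda}\Big).$$

**Induction Hypothesis B.1.** At iteration $t<t_*$:

- (a) $w_m\ge\min(p_m,\mu)$ for all $m$;
- (b) $\lambda\le\Lambda\mu$.

**Lemma B.2.** *The hypothesis and (11)–(13) hold for all $t<t_*$. Moreover, for these $t$,*
$$u_m^{(t)}\le\max\Big(\frac1{\mu^{(t)}},\ \frac1{p_m}-D^{(t)}\Big),\qquad\text{where }D^{(t)}=\frac{c_1}2\sum_{t'<t}\frac{\gamma\sigma^{(t')}}{Z^{(t')}}.\tag{14}$$

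*Proof.* At any time when the hypothesis holds, $e^{b_m}\ge\mu\ge\lambda/\Lambda$, so Lemma B.1 applies. If $w_m\le2\mu$, then $C_1q_m\le c_1\sigma/2$. If $w_m>2\mu$, then $w_m^+\ge\mu$. Thus each $m$ satisfies
$$u_m^+\le u_m-\frac{c_1\gamma\sigma}{2Z}\qquad\text{or}\qquad w_m^+\ge\mu.\tag{15}$$

Assume the hypothesis at all times before $t$. Iterating (15) gives (14) at time $t$, and hence (a).

For (b), let $t$ lie in epoch $j$ and put $\Delta=b^{(t)}-b^{(t_j)}$. By (15), $w_m^{(t)}\ge\min(w_m^{(t_j)},\mu)$. So the negative part of $\Delta_m$ is at most $w_m^{(t_j)}/\mu$. Since $\sum_m\Delta_m=0$,
$$\sum_m\max(\Delta_m,0)\le\frac{Z^{(t_j)}}\mu=\frac1{c_2\sigma^{(t_j)}}.$$
The set $J=\{m:\Delta_m>B_0\}$ therefore has at most $1/(c_2B_0\sigma^{(t_j)})$ elements. By Cauchy–Schwarz and (10),
$$\sum_{m\in J}q_m^{(t)}\le\sqrt{|J|\,\sigma^{(t)}}\le\tfrac12.$$
At least half of $Z^{(t)}$ lies outside $J$, so $Z^{(t)}\le2e^{B_0}Z^{(t_j)}$. Together with (10), this gives $\lambda^{(t)}\le4C_*e^{B_0}\lambda^{(t_j)}=\Lambda\mu$. ∎

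In particular, throughout Phase I we have $\mu\asymp Z\sigma$ and $w_k\le\delta\lambda<\mu$.

#### B.2.3 Controlling the Normalizer

**Lemma B.3.** *Let $t<t_*$, $M=1/\sigma^{(t)}$ and $\bar s=s^{(t)}+M^2/Z^{(t)}$, with the clock (3). Then $Z^{(t)}\lesssim\mathcal V(\bar s)$, where, for a constant $c_3>0$,*
$$\mathcal V(s)=\sum_{n\ge1}e^{-n/2}\,\mathcal U(c_3s/n^2).$$

*Proof.* We omit the superscript $t$. We have $\mu\asymp Z/M$, and $D\gtrsim s/M$ by (10). Define $\theta$ and $h$ by
$$\frac1\theta=\frac1\mu+D\gtrsim\frac{\bar s}M,\qquad h=\#\{m:p_m\ge\theta\}.$$
By (14),
$$w_m\ge\mu\quad(m\le h),\qquad b_m\ge-\log(1-Dp_m)\ge Dp_m\quad(m>h).$$
Since $w_k<\mu$, we have $h<K$. Put $X=\sum_{m>h}b_m$. All its terms are nonnegative, $X\ge DR_h$, and $R_h\le Z$.

*Case 1: $h+X\ge M/8$.* If $h=0$ then $X=\sum_mb_m=0$, so here $h\ge1$. Put $x=X/h$, so that $h(1+x)\gtrsim M$. Conservation gives
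$$-X=\sum_{m\le h}b_m\ge h\log(\mu/G_h).$$
Thus $G_h\ge\mu e^x$, and
$$U_h\ge h\mu e^x\gtrsim\frac{Ze^x}{1+x}\gtrsim Ze^{x/2}.$$
Since $p_{h+1}<\theta$,
$$V_h\le\theta\Big(h+\frac{R_h}\mu+DR_h\Big)\lesssim\theta(h+M+X)\lesssim\theta h(1+x).$$
It follows that $S_h\gtrsim h/(\theta(1+x))\gtrsim\bar s/(1+x)^2$. With $n=\lfloor x\rfloor+1$ and $c_3$ small, we get $\mathcal U(c_3\bar s/n^2)\ge U_h\gtrsim Ze^{n/2}$.

*Case 2: $h+X<M/8$.* Let $i=\lfloor M/8\rfloor$, so that $h\le i<K$. The set $\{m\le i\}\cup\{m>i:b_m>1\}$ has at most $i+X\le M/4$ elements. By Cauchy–Schwarz, it carries at most half of $q$. Hence $Z\le2eR_i$.

Now $M\ge X\ge DR_i\gtrsim sZ/M$, so $\bar s\lesssim M^2/Z$. Let $i'=\max(i,1)$. Then $i'\gtrsim M$ and $U_{i'}\ge R_i\gtrsim Z$. Because $p_{i'+1}<\theta\le\mu$, part (a) of the hypothesis gives
$$V_{i'}\le\sum_m\min(p_m,\mu)\le Z.$$
Thus $S_{i'}\gtrsim M^2/Z\gtrsim\bar s$, and $\mathcal U(c_3\bar s)\gtrsim Z$. ∎

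#### B.2.4 End of Phase I

**Lemma B.4.** $\gamma t_*\lesssim\tau_k$ *and* $1/q_k^{(t_*)}\lesssim\tau_k$.

*Proof.* Both $\mathcal U$ and $\mathcal V$ are nonincreasing. A change of variables gives, for any constant $C$,
$$\int_0^{C/p_k}\mathcal V\lesssim\sum_{n\ge1}n^2e^{-n/2}\,\tau_k\lesssim\tau_k.$$
By (13) and $u_k>0$, we have $s^{(t)}\le1/(c_1p_k)$ for $t\le t_*$. Since $\gamma\le1/4\le M^2$, we also have $s^{(t+1)}\le\bar s$ in Lemma B.3. So for $t<t_*$,
$$\gamma=Z^{(t)}\big(s^{(t+1)}-s^{(t)}\big)\lesssim\int_{s^{(t)}}^{s^{(t+1)}}\mathcal V.$$
Summing proves the first claim. In particular, $t_*$ is finite.

Suppose that $t_*\ge1$. Take $Z$, $M$ and $\bar s$ at time $t_*-1$, and let $y=\min(1/p_k,M^2/Z)\le\bar s$. One step changes $Z$ and $\sigma$ by bounded factors. From $w_k\ge p_k$ and $q_k^{(t_*)}>\delta\sigma^{(t_*)}$, we get
$$1/q_k^{(t_*)}\lesssim\min(Z/p_k,M)\lesssim Zy\lesssim y\,\mathcal V(y)\le\int_0^{1/p_k}\mathcal V\lesssim\tau_k.$$

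Suppose that $t_*=0$. Then $q_k^{(0)}=p_k>\delta\|p\|^2$. Let $i=\lfloor\delta/(4p_k)\rfloor$. If $i=0$, then $1/p_k\lesssim1\le\tau_k$. Otherwise Cauchy–Schwarz gives $R_i\ge1/2$, and (1) gives $\tau_k\ge\frac12\min(i^2,1/p_k)\gtrsim1/p_k$. ∎

### B.3 Phase II: Growth of Target Feature

**Lemma B.5.** $\gamma T_k(\phi_0/2)\lesssim\tau_k$.

*Proof.* By Lemma A.4(b), there is a constant $\epsilon_1>0$ such that $q_k\ge1-\epsilon_1$ implies $\ell\le\phi_0/2$. Consider the iterations from $t_*$ until $q_k$ first reaches this level. On them $\ell\gtrsim1$ by (L2) and Lemma A.4(b), so $g_k\gtrsim q_k$ by Lemma A.4(d).

We show by induction that $q_k$ increases. If $q_k\ge q_k^{(t_*)}$, then (9) gives $\sigma\le C_*(1+1/\delta)q_k$. Let $Z_-=Z-w_k$. By Lemma A.2(d) at $a=q$ and Lemma A.4(b),
$$\log\frac{Z_-^+}{Z_-}\le\gamma\sum_{m\ne k}\frac{q_m}{1-q_k}\,g_m+\gamma^2\|g\|_\infty^2\le C\gamma(\sqrt\rho+\gamma)\sigma.$$
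For small $\rho$ and $\gamma$, this is at most $\gamma g_k/2$. The ratio $o=Z_-/w_k=(1-q_k)/q_k$ therefore satisfies
$$o^+\le o\,e^{-\gamma g_k/2}\le o-c\gamma(1-q_k)\le o-c\gamma\epsilon_1.$$
This completes the induction. It also shows that the phase lasts $O(1/(\gamma q_k^{(t_*)}))$ steps. Now apply Lemma B.4. ∎

### B.4 Phase III: Convergence

We prove the upper bound and parts 2 and 3 of Theorem 3.1.

The assumption on $N$ makes the term $Ce^{-c/\rho}$ in Lemma A.4(d) at most $\epsilon/2$. Lemma A.4(c) gives $q_k\gtrsim\phi_0-\ell$. So by (5),
$$\ell^+\le\ell-c\gamma\,\ell^2(\phi_0-\ell)^2\qquad\text{when }\epsilon<\ell<\phi_0.$$

When $\epsilon<\ell\le\phi_0/2$, the quantity $1/\ell$ grows by at least $c\gamma$ per step. With Lemma B.5, this gives $\gamma T_k(\epsilon)\lesssim\tau_k+1/\epsilon$.

When $\phi_0/2<\ell\le\phi_0-\epsilon$, the quantity $1/(\phi_0-\ell)$ is at most $1/\epsilon$ and falls by at least $c\gamma$ per step. Both ranges are thus crossed in $O(1/(\gamma\epsilon))$ steps, which proves part 2.

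Part 3 follows from (L2) and the monotonicity of $\ell$. ∎

## C Analysis for Arbitrary Frequencies: Lower Bound

### C.1 Roadmap of the Proof

We show that for suitable indices $h$, the normalizer stays above $cU_h$ until the clock reaches $cS_h$. We then show that these indices account for a constant fraction of $\tau_k$.

Put $B=4C_1/c_1\ge4$, and let $B'$ be a large constant, fixed in Lemma C.2. For $1\le h<K$, write
$$\theta=V_h/h\ge p_{h+1},\qquad h'=\#\{m:p_m\ge B\theta\}\le h.$$
Call $h$ *good* if $U_h\le B'V_h$ or $h'\ge h/2$, and *bad* otherwise.

### C.2 Technical Lemmas

**Lemma C.1.** *There is a constant $c_4>0$ with the following property. If $t\le t_*$ and $s^{(t)}\le c_4/p_k$, then $b_k^{(t)}\le1$. If in addition $h$ is good and $s^{(t)}\le c_4S_h$, then $Z^{(t)}\gtrsim U_h$.*

*Proof.* Take $c_4=1/(2C_1B)$. By (13), $u_k^{(t)}\ge1/(2p_k)$, so $b_k^{(t)}\le1$.

We next show by induction that $Z\ge V_h/2$ up to time $t$. This holds at time $0$. As long as it holds, (11) and $u_m^+\le2u_m$ give
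$$(u_m^+)^2-u_m^2\le\frac{3C_1\gamma}{Z^2}\le\frac{6C_1}{V_h}(s^+-s).$$
Summing gives $u_m^2\le p_m^{-2}+\theta^{-2}$ at the next iterate. At that iterate,
$$Z\ge\frac1{\sqrt2}\sum_m\min(p_m,\theta)\ge\frac{V_h}{\sqrt2},$$
which closes the induction. This proves the lemma when $U_h\le B'V_h$.

Now suppose that $h'\ge h/2$. Let $E=\sum_{t'<t}\gamma\sigma^{(t')}/Z^{(t')}$. Sum (11) over time and average over $m\le h'$. Since $u_m^{(t)}>0$ and $\sum_mq_m=1$,
$$c_1E\le\frac1{B\theta}+\frac{C_1s^{(t)}}{h'}\le\frac2{B\theta},$$
where we used $S_h=h/\theta$. Thus $C_1E\le1/(2\theta)$. For $m>h$ with $m\ne k$, inequality (12) gives
$$b_m^{(t)}\le-\log\Big(1-\frac{p_m}{2\theta}\Big)\le\frac{p_m}\theta.$$
Hence $\sum_{m>h}b_m^{(t)}\le R_h/\theta+1\le2h$. By conservation, $\sum_{m\le h}b_m^{(t)}\ge-2h$. The AM–GM inequality now gives $Z^{(t)}\ge e^{-2}hG_h$. Since $U_h\le hG_h+V_h$, the lemma follows. ∎

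For integers $0\le n\le\log_2(1/p_k)$, put $A_n=2^n\mathcal U(2^n)$. If $A_n>0$, there is a unique $h$ with $S_{h-1}<2^n\le S_h$. We call $n$ good or bad according to this $h$.

**Lemma C.2.** *If $B'$ is large enough, then $\sum_{n\text{ good}}A_n\ge\tau_k/3$.*

*Proof.* Since $A_0=1$, we have $\tau_k\le1+\sum_nA_n\le2\sum_nA_n$.

Let $n$ be bad, with index $h$. Then $hG_h\ge U_h-V_h$, which is at least $U_h/2$ and at least $(B'-1)V_h$. So $x=G_h/(B\theta)\ge(B'-1)/B$ is large. In particular $h'\ge1$. Put $r=h/h'>2$.

From $G_h^h\le G_{h'}^{h'}(B\theta)^{h-h'}$, we get $G_{h'}\ge G_hx^{r-1}$. Also $V_{h'}\le hB\theta+R_h\le(B+1)V_h$. Therefore
$$U_{h'}\ge\frac{x^{r-1}}{2r}\,U_h,\qquad S_{h'}\ge\frac{S_h}{(B+1)r^2}.$$

Let $n'=\lfloor\log_2S_{h'}\rfloor$. Since $1\le S_{h'}<2^n$, we have $0\le n'<n$. The last display gives $2^{n-n'}\le2(B+1)r^2$. Choose $B'$ so large that $x^{r-1}\ge16(B+1)^3r^7$ for all $r\ge2$. Then
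$$\frac{A_{n'}}{A_n}\ge2^{n'-n}\,\frac{x^{r-1}}{2r}\ge4^{n-n'}.$$
Charging each bad $n$ to its $n'$ gives
$$\sum_{n\text{ bad}}A_n\le\sum_{n'}A_{n'}\sum_{j\ge1}4^{-j}=\frac13\sum_nA_n.$$
The good terms therefore sum to at least $\frac23\sum_nA_n\ge\tau_k/3$. ∎

### C.3 Proof of the Lower Bound in Theorem 3.1

Let $k\ge2$ and $T=T_k(\epsilon)$. Since $p_k\le1/2$, (8) gives $\ell^{(0)}\ge2\epsilon$. By (5), $1/\ell$ grows by at most $C\gamma$ per step. Hence
$$\gamma T\gtrsim1/\epsilon\ge1.\tag{16}$$
Also $T\ge t_*$, by (8).

Define
$$\mathcal W(s)=\max\{\mathcal U(2^n):n\text{ good},\ c_42^n\ge s\},$$
with $\max\emptyset=0$. This function is nonincreasing and vanishes beyond $c_4/p_k$. Integrating over the intervals $(c_42^{n-1},c_42^n]$ and using Lemma C.2 gives $\int_0^\infty\mathcal W\gtrsim\tau_k$. Lemma C.1 gives $Z^{(t)}\gtrsim\mathcal W(s^{(t)})$ for $t\le t_*$. Therefore
$$\int_0^{s^{(t_*)}}\mathcal W\lesssim\sum_{t<t_*}Z^{(t)}\big(s^{(t+1)}-s^{(t)}\big)=\gamma t_*.$$

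The rest of the integral vanishes unless $s^{(t_*)}\le c_4/p_k$. In that case $w_k^{(t_*)}\le ep_k$, so
$$\int_{s^{(t_*)}}^\infty\mathcal W\lesssim\frac{Z^{(t_*)}}{p_k}\lesssim\frac1{q_k^{(t_*)}}\lesssim\frac1{\sigma^{(t_*)}}.$$
Since $\|g\|_\infty\lesssim\sigma$, we have $\sigma^+\le\sigma e^{C\gamma\sigma}$. So $1/\sigma$ falls by at most $C\gamma$ per step. By (8), $\sigma^{(T)}\ge q_k^{(T)}>1/2$. Hence $1/\sigma^{(t_*)}\le2+C\gamma(T-t_*)$.

Adding the two parts gives $\tau_k\lesssim1+\gamma T$. With (16), this yields $\gamma T\gtrsim\tau_k+1/\epsilon$ and completes the proof of Theorem 3.1. ∎

## D Analysis for Zipf and Extremal Frequencies

Both proofs use the bound
$$S_{K-1}=\frac{(K-1)^2}{Kp_K}\ge\frac1{2p_k}.\tag{17}$$

### D.1 Proof of Theorem 3.2

*Part 1.* Let $\alpha>1$. Then $p_m\asymp m^{-\alpha}$ and $G_h\asymp(h!)^{-\alpha/h}\asymp h^{-\alpha}$. Hence $U_h\asymp V_h\asymp h^{1-\alpha}$ and $S_h\asymp h^{\alpha+1}$. This gives
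$$\mathcal U(s)\asymp(1+s)^{-(\alpha-1)/(\alpha+1)}\quad\text{for }0<s\le S_{K-1}.$$
By (17), $\tau_k\asymp p_k^{-2/(\alpha+1)}$.

Let $\alpha\le1$. Then $1/p_k\le KH_K$. For large $K$, the index $h=\lfloor K^{2/3}\rfloor$ has $R_h\gtrsim1$ and $S_h\ge h^2\ge1/p_k$. So $\tau_k\asymp1/p_k$ by (1). For bounded $K$, both sides are of constant order.

In both cases, Theorem 3.1 gives the claim.

*Part 2.* Put
$$n=\min\Big((\eta t)^{\frac{\alpha+1}{\alpha(\alpha+3)}},\ N^{1/\alpha}\Big)\ge1.$$
We must show that $L\asymp n^{1-\alpha}$.

For the lower bound, take $k\ge C'n$ with $C'$ large. If $Np_k<C_0\log(1/\epsilon_0)$, then $\mathcal L_k\gtrsim1$ by (2). Otherwise $k\lesssim N^{1/\alpha}$, so $n$ equals the first term of the minimum. Part 1 then gives $T_k(\epsilon_0)>t$, and again $\mathcal L_k\gtrsim1$. The assumption on $K$ allows us to sum over $C'n\le k\le2C'n$, which gives $L\gtrsim n^{1-\alpha}$.

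For the upper bound, take $k\le c'n$ with $c'$ small, and set
$$\epsilon=C\Big(\frac1{\eta p_kt}+\frac1{Np_k}\Big).$$
Since $\min(\eta t,N)\ge n^\alpha$, both $\eta p_kt$ and $Np_k$ are large. Hence $\epsilon\le\epsilon_0$ and $Np_k\ge C_0\log(1/\epsilon)$. Theorem 3.1 gives $T_k(\epsilon)\le t$, so $\mathcal L_k\le\epsilon$. Every other feature has $\mathcal L_k\lesssim1$. Therefore
$$L\lesssim n\Big(\frac1{\eta t}+\frac1N\Big)+\sum_{k>c'n}p_k\lesssim n^{1-\alpha}.\qquad∎$$

### D.2 Proof of Theorem 3.3

Write $\tau=\tau_k$. By (1) and (17), $U_{K-1}\le2\tau p_k$. Let $h_*$ be the first index with $U_{h_*}\le2\tau p_k$. For $j<h_*$, (1) forces $U_jS_j\le\tau$. Thus
$$V_j\ge j^2U_j/\tau,\quad\text{and in particular }j\le\sqrt\tau.\tag{18}$$
We also use the following implication, valid for $\xi\ge1$:
$$p_{j+1}\ge G_j/\xi\quad\Longrightarrow\quad U_{j+1}\ge\xi^{-1/(j+1)}U_j.\tag{19}$$
It holds because $G_{j+1}\ge\xi^{-1/(j+1)}G_j$ and $(j+1)G_j+R_{j+1}\ge U_j$.

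*Part 1, lower bound.* For $j<h_*$, (18) gives $Kp_{j+1}\ge V_j\ge G_j/\tau$. Applying (19) with $\xi=K\tau$ yields
$$2\tau p_k\ge U_{h_*}\ge(K\tau)^{1-H_{K-1}}.$$
Since $K\ge2$, it follows that $(K\tau)^{H_{K-1}}\ge1/p_k$.

*Part 1, construction.* For $\xi\ge1$, set $p_{h+1}=G_h/\xi$ and normalize. Then $p_{h+1}=p_1\xi^{-H_h}$. By continuity, $p_K$ takes every value in $(0,1/K]$ as $\xi$ varies. Since $U_h/V_h\le G_h/p_{h+1}=\xi$,
$$\tau_K\le\sum_{h<K}U_hS_h\le K^3\xi\le K^3p_K^{-1/H_{K-1}}.$$

*Part 2, lower bound.* Let $y=\log\tau$ and $r=\max(2,\lceil y\rceil)$. For $h<h_*$, put $\bar h=\min(rh,h_*)$ and $\xi=2r\tau/h^2\ge1$. For $h\le j<\bar h$, (18) gives
$$h^2U_j/\tau\le V_j\le rh\,p_{j+1}+R_{\bar h}.$$
Since $U_j\ge hG_j$, either $R_{\bar h}\ge U_j/\xi$ or $p_{j+1}\ge G_j/\xi$. Apply (19) until the first alternative occurs, if it ever does. Using $U_{\bar h}\ge R_{\bar h}$ and $\sum_{h\le j<\bar h}\frac1{j+1}\le\log r$, we obtain
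$$U_{\bar h}\ge U_h\,\xi^{-(1+\log r)}.$$
Chaining this over $h=1,r,r^2,\dots$ gives
$$\log\frac1{2\tau p_k}\le(1+\log r)\sum_{0\le i\le y/(2\log r)}\big(y+\log(2r)-2i\log r\big).$$
The right side is bounded for bounded $y$, and it equals $(1+o(1))y^2/4$ as $y\to\infty$. Hence $y\ge(2-o(1))\sqrt{\log(1/p_k)}$ as $p_k\to0$.

*Part 2, construction.* Set $p_{h+1}=G_h\,h^2/(e^4K^2)$ for $h<K$, and normalize. The sequence is nonincreasing: $p_2<p_1$, and for $h\ge2$,
$$\frac{p_{h+1}}{p_h}=\Big(\frac h{h-1}\Big)^2\Big(\frac{(h-1)^2}{e^4K^2}\Big)^{1/h}\le e^{2/(h-1)-4/h}\le1.$$
As $K\to\infty$,
$$\log\frac1{p_K}\ge\log\frac{G_1}{G_K}=\sum_{h<K}\frac{\log(e^4K^2/h^2)}{h+1}=(1+o(1))\log^2K.$$
Also $U_hS_h\le h^2G_h/p_{h+1}=e^4K^2$, so $\mathcal U(s)\le e^4K^2/s$. Therefore
$$\tau_K\le1+e^4K^2\log(1/p_K)\le\exp\Big((2+o(1))\sqrt{\log(1/p_K)}\Big).\qquad∎$$
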